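# A polynomial-time algorithm for the flow coloring problem

Claude

*Autonomous unpublished manuscript*

## RESUMO

Considere um grafo não direcionado e sem capacidades, com um nó de destino e demandas inteiras nos demais nós. Cada fluxo inteiro que leva as demandas ao destino define um multigrafo. O problema de coloração de fluxo pede um fluxo cujo multigrafo tenha o menor índice cromático. Sua complexidade em grafos gerais estava em aberto. Mostramos que ele pode ser resolvido em tempo polinomial, mesmo com as demandas escritas em binário. Provamos também que, quando se minimiza sobre os fluxos inteiros, o limite inferior dado pelos graus e pelos conjuntos ímpares é exato.

**PALAVRAS CHAVE.** Problema de coloração de fluxo. Índice cromático. Fluxo de custo mínimo.

## ABSTRACT

Consider an undirected graph without capacities, with one sink node and integer demands at the other nodes. Each integer flow that takes the demands to the sink defines a multigraph. The flow coloring problem asks for a flow whose multigraph has the smallest chromatic index. Its complexity on general graphs was open. We show that it can be solved in polynomial time, even when the demands are written in binary. We also prove that the lower bound given by degrees and odd sets is exact once it is minimized over the integer flows.

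**KEYWORDS.** Flow coloring problem. Chromatic index. Minimum cost flow.

## 1. Introduction

Let $G=(V,E)$ be a connected simple undirected graph with a *sink* $t$ and *demands* $b:V-t\to\mathbb Z_+$ of total $B$. A *flow* $\phi$ assigns a nonnegative integer to each of the two arcs of every edge, so that $\mathrm{out}(v)-\mathrm{in}(v)=b(v)$ for all $v\ne t$. Here $\mathrm{out}(v)$ and $\mathrm{in}(v)$ are the amounts leaving and entering $v$. The multigraph $G_\phi$ has $\phi(u,v)+\phi(v,u)$ copies of each edge $uv$. The *flow coloring problem* (FCP) asks for a flow that minimizes the chromatic index $\chi'(G_\phi)$.

A multigraph $H$ has two classical lower bounds on its chromatic index. One is the maximum degree $\Delta(H)$. The other is
$$\Gamma(H)=\max\left\{\left\lceil \frac{2e(U)}{|U|-1}\right\rceil : |U|\ge 3\text{ odd}\right\},$$
where $e(U)$ counts the edges inside $U$. Both matter for the FCP. For instance, let $G$ be a 5-cycle with a single demand of 4 at distance two from $t$. The only flow of maximum degree 4 sends two units along each side, and its ten edges need five colors.

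The FCP models bandwidth allocation in radio networks [Klasing et al., 2008; Campêlo et al., 2012]. Campêlo et al. [2015] showed that it is polynomial on bipartite graphs and on 3-connected graphs. Campêlo and Matias [2021] minimized $\Delta(G_\phi)$ in polynomial time and derived an approximation algorithm for the FCP. Campêlo and Matias [n.d.] then treated this degree problem by linear programming, and recorded the complexity of the FCP on general graphs as open. We settle it.

**Theorem 1.** *The FCP can be solved in deterministic time polynomial in $|V|$ and $\log B$. Moreover,*
$$\min_\phi\chi'(G_\phi)=\min_\phi\max\{\Delta(G_\phi),\Gamma(G_\phi)\}.\tag{1}$$

For a given multigraph, computing $\chi'$ is NP-hard [Holyer, 1981]. The Goldberg–Seymour theorem, $\chi'\le\max\{\Delta+1,\Gamma\}$ [Chen et al., 2019; Jing, 2023], gives (1) only up to one color, and it does not say how to choose the flow. We do not use it.

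Section 2 reduces the problem to 2-connected graphs and studies odd sets. Section 3 routes the demand in small groups along disjoint paths, an idea from the earlier work on the FCP [Campêlo et al., 2012, 2015]. What remains are instances with one dominant source $s$, in which all cycles through $s$ and $t$ are odd and have nested vertex sets. For these, Section 4 gives a relaxation that can be solved as a minimum cost flow problem, and Section 5 proves that it is exact. Section 6 contains final remarks.

## 2. Admissible flows and overfull sets

Fix a number $k\ge B$ of colors, since fewer cannot suffice at $t$, and put $h=k/2$. We write $H$ for $G_\phi$, with its edges directed as in $\phi$, and $d(v)$ for the degree in $H$. Paths, cycles and components refer to the underlying simple graph unless they are called directed.

Canceling directed cycles only removes edges. We may therefore assume that no flow leaves $t$, and restrict ourselves to acyclic flows when convenient. An acyclic flow is a sum of $B$ directed *unit paths*.

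### 2.1. Reduction to blocks

An acyclic flow crosses each block of $G$ towards the vertex of that block nearest to $t$, which serves as the sink of the block. Any other vertex $v$ of the block receives a fixed *load* $\ell(v)$ from the blocks hanging at $v$. We add this load to $b(v)$. Colorings of the blocks can be combined, by permuting colors, exactly when every total degree is at most $k$. Blocks with one edge are trivial.

So let $G$ be 2-connected, with loads $0\le\ell(v)\le b(v)$. A flow is *admissible* if $d(v)+\ell(v)\le k$ for all $v\neq t$, that is,
$$\mathrm{in}(v)\le\kappa(v):=\lfloor (k-b(v)-\ell(v))/2\rfloor.\tag{2}$$
Condition (2) holds whenever $\mathrm{out}(v)\le h$, and it implies
$$\mathrm{in}(v)\le h,\qquad \mathrm{out}(v)\le h+b(v)/2.\tag{3}$$

Put $g(U)=h|U|-e(U)$ and $\sigma(U)=g(U)-h$. For an odd set $U$, the number $\sigma(U)$ is an integer. An odd set is *overfull* if $\sigma(U)<0$ and *tight* if $\sigma(U)=0$. A minimal overfull set is *critical*.

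An admissible flow is *valid* if it has no overfull set, and *good* if $\chi'(H)\le k$. Good flows are valid. Theorem 1 follows from the next statement by binary search on $k$ between $B$ and $4B$.

**Theorem 2.** *Given a 2-connected instance with loads and $k\ge B$, one can in polynomial time find a good flow or conclude that no valid flow exists.*

A maximum flow computation decides whether an admissible flow exists, so we assume that one does. We also assume $k\ge2$, since otherwise every admissible flow is good.

### 2.2. Overfull sets

Let $\mathrm{in}_U$ and $\mathrm{out}_U$ count only the flow inside $U$. A vertex $v\in U$ is *initial* in $U$ if $\mathrm{in}_U(v)=0$.

**Proposition 1.** *Every acyclic admissible flow has the following properties.*

*(a) If $t\notin Z$ and $Z$ has $j$ initial vertices, then $g(Z)\ge jh$.*

*(b) If $t\in U$, then $\sigma(U)=\sum_{v\in U-t}(h-\mathrm{out}_U(v))$.*

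*(c) Let $t\in U\cap U'$. Suppose that $\sigma(U)+\sigma(U')$ is negative, or that it is zero and an edge joins $U\cap U'$ to $V\setminus(U\cup U')$. Then $U$ and $U'$ are nested, and their difference has at most one initial vertex.*

*(d) If $U$ is critical, then $t\in U$, the graph $H[U]$ is 2-connected, and each of its vertices has a directed path to $t$ in $H[U]$. Every nonempty even set $Y\subset U$ meets more than $h|Y|$ edges of $H[U]$.*

*(e) Let $U$ be critical and $x,y\in U-t$. Let $\Pi$ be a nonempty union of components of $H[U]-x-y$ with $t\notin\Pi$. If $N$ units enter $\{x,y\}$ from outside $U$, then $g(\Pi)+N<2h$.*

*Proof.* Part (a) follows from (3) and $g(Z)=\sum_{v\in Z}(h-\mathrm{in}_Z(v))$. Part (b) counts the edges at their tails.

(c) Join a new vertex to each $v$ by $k-d(v)$ edges. Then $2g$ is the cut function of the enlarged graph. Hence $g(U)+g(U')-g(U\setminus U')-g(U'\setminus U)$ is the number of edges between $U\cap U'$ and the complement of $U\cup U'$. This gives $g(U\setminus U')+g(U'\setminus U)<2h$, and (a) applies.

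(d) By (a), $t\in U$. Suppose that $U-x$ splits into nonempty parts $Z_1,Z_2$ with no edge between them. If they are even, then $e(U)=e(Z_1+x)+e(Z_2+x)$. If they are odd, then $e(U)\le e(Z_1)+e(Z_2)+k$. In both cases minimality gives $\sigma(U)\geq0$, a contradiction.

If some vertex cannot reach $t$, then $\mathrm{out}_U(v)=0$ for some $v\in U-t$. Then (b) and (3) give $\sigma(U)\ge h-B/2\ge0$. The last assertion holds because $U\setminus Y$ is not overfull.

(e) Let $y$ follow $x$ in a topological order. By (d), no arc goes from $y$ into $\Pi$. So $\Pi+x$ meets at most $e(\Pi)+3h-N$ edges of $H[U]$, and $\Pi+x+y$ meets at most $e(\Pi)+4h-N$. One of these sets is even, and (d) gives the inequality. $\square$

### 2.3. Coloring tools

Call a multigraph *tame* if it has neither $K_{3,3}$ nor $K_5-e$ as a minor, or if deleting at most one vertex makes it bipartite. We use the following result, due to Marcotte [2001] in the first case and to Eggan and Plantholt [1986] in the second.

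**Theorem A.** *Every tame multigraph satisfies $\chi'=\max\{\Delta,\Gamma\}$.*

We also use the standard contraction of tight sets [Seymour, 1979].

**Proposition 2.** *Suppose that a multigraph $H$ has maximum degree at most $k$ and no overfull set, and let $T$ be tight. Then $H[T]$ and $H/T$ also have these two properties. If both are $k$-edge-colorable, so is $H$.*

*Proof.* At most $k|T|-2e(T)=k$ edges leave $T$. A set that contains the contracted vertex has the same $\sigma$ as its preimage. In a $k$-coloring of $H[T]$, each color misses exactly one vertex. The edges leaving $T$ have distinct colors in $H/T$, so these colors can be renamed to ones that are missing at their ends in $T$. $\square$

## 3. Routing the demand in small groups

### 3.1. Pairs and triples

Place $b(v)$ *units* at each $v$, and call $\ell(v)$ of them *loaded*. Add $k-B$ *dummy* units, which have no location and need no routing.

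A flow for a group of $j$ units satisfies the *degree condition* if, at each vertex, its degree plus the number of loaded units of the group is at most $j$. The group is *served* if some such flow is $j$-edge-colorable. A partition of all $k$ units into served groups gives a good flow. Equal groups are stored once, with a multiplicity.

**Proposition 3.**

*(a) Two units that are not at the same vertex are served.*

*(b) If a flow for three units satisfies the degree condition, then an acyclic flow serves them.*

*(c) Let $k=B$ be odd. Take two units, not both loaded if they are at the same vertex. They extend to a served triple. This triple does not lie at a single vertex unless all $k$ units do.*

*Proof.* (a) By 2-connectivity, the units have paths that meet only at $t$. Their union is a path.

(b) Cancel directed cycles. Then $\mathrm{in}(v)\le1$ for $v\ne t$, so $H-t$ is a forest and $H$ is tame. Since $e(U)\le|U|+1$, an overfull set for three colors has the form $\{u,v,t\}$, with an arc $(u,v)$ and three arcs into $t$. In that case replace one copy of $u,v,t$ by $ut$, and repeat if necessary.

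(c) Split each $v\neq t$ into an arc $(v^-,v^+)$ of capacity one. Loaded units start at $v^-$ and the others at $v^+$. The two given units can be routed, by 2-connectivity.

Suppose that no further unit has an augmenting path. Consider the nodes that cannot reach $t$ in the residual network. For some $j\le2$, this set contains the starts of $k-2+j$ units and is left only by $j$ vertex arcs. An admissible flow puts at most $(k-1)/2$ on each vertex arc. Hence $k-2+j\le j(k-1)/2$, which is false.

So three units can be routed, and we take the routing acyclic. If all $k$ units are at one vertex, none is loaded, and the degree condition holds. Otherwise the conclusion follows from (b), unless some $v$ has $\mathrm{out}(v)=3$.

Such a $v$ holds at least two of the units, at most one of them loaded, and has three internally disjoint paths to $t$. If it holds all three units, exchange the third for a unit elsewhere. Connect the unit that is not at $v$ to the three paths within $G-v$, and let it follow the first path it meets. The other two units use the other two paths. Now apply (b). $\square$

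Any $2j$ units with at most $j$ at each vertex can be paired as in (a): list them vertex by vertex, and pair positions $i$ and $i+j$.

Suppose that $b(v)\le h$ for all $v$. If $k$ is even, this pairing gives a good flow. If $k$ is odd, first set aside a dummy unit. If there is none, set aside a triple that contains units from two vertices of largest demands. The remaining units can then be paired.

Now let $b(s)>h$, and put $\lambda=k-b(s)$, so that $\ell(s)\le\lambda$. We form groups that cover all loaded units at $s$ and all units not at $s$.

- If $k$ is even, form $\lambda$ pairs, each with one unit at $s$.
- If $k$ is odd and $\lambda\ge1$, form one triple with two units at $s$, and $\lambda-1$ pairs. If a dummy unit exists, put it in the triple, and apply (b) to a cycle through $s$ and $t$. Otherwise use (c).
- If $k$ is odd and $\lambda=0$, form one triple by (c).

An even number $2c$ of unloaded units remains at $s$. We are done if $c=0$. We are also done if $st\in E$, or if an even cycle contains $s$ and $t$, since the edge serves one unit and the cycle serves two. Such a cycle can be found in polynomial time [Kano and Yamaguchi, 2026]. If $k$ is odd and $\lambda=0$, the three paths of the triple provide this edge or cycle.

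From now on we therefore assume that
$$b(s)\ge h+1,\qquad st\notin E,\qquad\text{every cycle through $s$ and $t$ is odd.}\tag{4}$$
In particular, $\lambda\le h-1$, and there are no three internally disjoint $s$–$t$ paths.

### 3.2. Rings and separators

A *ring* is a cycle through $s$ and $t$. Its two *rails* are its $s$–$t$ paths, which we direct towards $t$. By flow integrality, an acyclic $s$–$t$ flow of value $2j$, with at most $j$ units through every other vertex, is a sum of $j$ rings.

In any subgraph, one can find a ring through a bounded number of given vertices and edges, or decide that there is none, in polynomial time. This follows from the disjoint paths algorithm of Robertson and Seymour [1995]. We call it a *ring query*.

For a ring $C$, a *$C$-path* has both ends on $C$, and no edge or inner vertex on $C$. If both ends lie on one rail, it *skips* the vertices between them.

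Let $J\subseteq G$ contain a ring. A *separator* of $J$ is a pair of vertices that separates $s$ from $t$. It contains one inner vertex of each rail of every ring. Ordered along the rails, the separators form a lattice, as minimum cuts do. Add the two ends to a maximal chain of separators:
$$X_0=\{s\},\ X_1,\ \dots,\ X_{q-1},\ X_q=\{t\}.$$
Every vertex of a separator $X$ lies in some $X_i$. Otherwise $(X\vee X_{i-1})\wedge X_i$ would extend the chain for a suitable $i$. By Menger's theorem, $\bigcup_i X_i$ is therefore the set of vertices that lie on all rings of $J$.

Every rail meets the sets $X_i$ in order. The part of a ring between $X_{i-1}$ and $X_i$ is its *passage* in *step* $i$. Any choice of one passage for each step forms a ring.

For a ring or path $F$, let $e_F(U)$ count its edges inside $U$, and put $\delta_F(U)=|U|-e_F(U)$. For $U\ne\emptyset$ this is positive, unless $F$ is a ring with vertex set $U$. For a ring $C$,
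$$\delta_C(U)=|U\setminus V(C)|+\tfrac12\,|\{\text{edges of $C$ with exactly one end in }U\}|.\tag{5}$$
Since rings are odd, $\delta_C(V(C'))\ge2$ whenever $V(C')\not\subseteq V(C)$.

A family of $j$ rings, possibly with repetitions, is *free* if its sum has no overfull set for $2j$ colors. Equivalently, $\sum_F\delta_F(V(C))\ge j$ for every member $C$, where $F$ runs over the family. The same test applies to a family of rings and paths, with $C$ ranging over its rings.

### 3.3. Graphs with a free pair

**Proposition 4.** *For $j\in\{2,3\}$, one can find a free family of $j$ rings, or decide that none exists, in polynomial time. If some free family has odd size, then there is a free triple.*

*Proof.* By (5), freeness is certified by a bounded number of conditions, each saying that one ring contains a vertex, avoids a vertex or contains an edge. Enumerate these certificates, and make one ring query for each member.

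In a free family of odd size, let $C$ be a shortest ring. Some member $C'$ has $\delta_{C'}(V(C))\ge2$. If a member $C''$ has a third vertex set, then $C,C',C''$ is free.

Otherwise there are only two vertex sets, $U$ and $U'$, and more than half of the members lie on one of them, say $U$. Then some member $D'$ on $U'$ has $\delta_{D'}(U)\ge3$, and some member $D$ on $U$ has $\delta_D(U')\ge2$. The triple $D,D,D'$ is free. $\square$

**Proposition 5.** *From a free family of two or three rings, one can compute a free family of the same size whose union is tame.*

*Proof.* Cancel directed cycles and decompose again, so that the union $J$ is acyclic. Take a chain of separators of $J$, and let $J_i$ be the union of the passages of the family in step $i$. Say that a step *varies* if two of these passages have different vertex sets. At least one step varies.

**Claim.** *Each $J_i$ is bipartite.*

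*Proof of the Claim.* A vertex other than $s,t$ that lies on all directed rings belongs to a pair that meets all directed $s$–$t$ paths. This pair is a separator, because each arc lies on a directed rail, which meets the pair only once. So each vertex outside $\bigcup_l X_l$ is avoided by a directed ring.

Take a sum of $n$ directed rings that uses every arc and sends at most $n-1$ units through each such vertex. Push one unit around any cycle of $J_i$. The flow through the vertices of the chain does not change, so the result is again a sum of $n$ rings. The two sums have sizes of equal parity, and hence the cycle is even. $\square$

Suppose that only step $i$ varies. Give all members the same passage in every other step. This preserves freeness. The union is now $J_i$ together with one or two paths, each having $s$ or $t$ as an inner vertex. If there are two paths, a 2-coloring of $J_i$ extends to one of them, since otherwise the rings would be even. So deleting $s$ or $t$ leaves a bipartite graph.

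Suppose now that at least two steps vary, and fix a member $C$. For a varying step $i$, we find a ring that differs from $C$ only in that step, has a different vertex set, and uses at most two $C$-paths. If the passage of $C$ has no inner vertex, a passage of another member gives such a ring.

Otherwise let $x$ be an inner vertex of that passage. Let $A$ be its rail and $A'$ the other rail. Work in $C\cup J_i$, where $x$ lies in no separator. If a $C$-path skips a vertex, use it. If not, let $z$ be the last vertex of $A'$ that is the successor of $s$ or the end of a $C$-path $Q$ from $A(s,x)$. As $\{x,z\}$ is not a separator, some $C$-path $Q'$ joins $A'(s,z)$ to $A(x,t)$. In particular, $Q$ exists. The paths $Q$ and $Q'$ are disjoint, since nothing skips $x$. Together they give a ring that avoids $x$.

Make this change in two varying steps. In each step the two passages differ in at least two vertices, by parity. Distribute the passages between two rings $D,D'$ so that their vertex sets are incomparable. We may assume $|V(D)\setminus V(D')|\ge2$. Then $\delta_{D'}(V(D))\ge3$ and $\delta_D(V(D'))\ge2$, so both $D,D'$ and $D,D,D'$ are free.

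Their union lies in a 2-sum of two graphs of cycle rank at most three. It is tame, because $K_{3,3}$ and $K_5-e$ are 3-connected and have larger cycle rank. $\square$

**Proposition 6.** *Theorem 2 holds if $G$ has a free pair.*

*Proof.* Let $C,C'$ be a free pair with tame union $J$. By Theorem A, it serves four unloaded units at $s$. This settles the case of even $c$, so let $c$ be odd.

*Case 1: $\lambda=0$.* Here $k=2c$. An acyclic valid flow is the sum of a free family of $c$ rings. So no valid flow exists if $c=1$ or if there is no free triple. Otherwise a tame free triple serves six units, and the pair serves the rest.

*Case 2: $\lambda\ge1$ and $k$ is even.* Add two of the remaining units to one of the pairs of Section 3.1. Route its unit that is not at $s$ through $G-s$, up to the first vertex $u$ of $J$ that it meets. For a dummy unit take $u=t$. Let $F$ be a path in $J$ from $s$ through $t$ to $u$. If the two rings have nested vertex sets, choose $F$ inside the longer ring.

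Suppose that $\delta_F(V(C))=\delta_F(V(C'))=1$. Then both vertex sets are initial segments of $F$, say $V(C)\subset V(C')$. Thus $F\subset C'$, and $\delta_F(V(C))\ge\delta_{C'}(V(C))\ge2$, a contradiction. So one of the rings, together with $F$ and the path to $u$, has no overfull set for four colors. By Theorem A, it serves the four units.

*Case 3: $\lambda\ge1$ and $k$ is odd.* Add two of the remaining units to the triple. The flow of the triple consists of a ring $D$ and, unless its third unit is a dummy, a path $Q$ from a vertex $u$. This path meets $D$ only in $t$ and possibly $u$.

The multigraph $2D+Q$ is tame. Apply Proposition 1(b) with five colors. The term of $s$ is at least $-3/2$, the term of $u$ is at least $-1/2$, and all others are at least $1/2$. A critical set must therefore contain $s$, and hence a ring. It must then have exactly five vertices, and $\mathrm{out}_U(u)=3$. By Proposition 1(d), it contains $D$ and $Q$. So $Q$ is the edge $ut$, and the unit at $u$ is unloaded. In this exceptional case, use $C+C'$ with four colors, and a fifth color for $ut$.

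In Cases 2 and 3, the number of units that remain is a multiple of four. $\square$

## 4. A minimum cost flow formulation

In Sections 4 and 5 we assume (4) and that $G$ has no free pair.

### 4.1. Structure of the graph

The vertex sets of the rings now form a chain $U_0\subset\dots\subset U_m$. A ring $C$ on $U_i$ satisfies
$$e_C(U_j)=|U_j|-1\quad(j<i),\qquad e_C(U_j)=|U_i|\quad(j\ge i).\tag{6}$$
Each $U_j$ is the smallest of these sets that contains a suitable vertex. It can therefore be found by deleting vertices one at a time and making ring queries.

Fix a ring $C_j$ on each $U_j$, and a chain $X_0,\dots,X_q$ for $G$. Then $U_0=\bigcup_i X_i$, and each step advances by one edge along one or both rails of $C_0$. Step $i$ is *double* if $X_{i-1}$ and $X_i$ are disjoint pairs.

An *ear* is one of the two paths of a passage that has inner vertices. By (6), a ring on $U_j$ with $j\ge1$ has exactly one ear, whose inner vertices are $U_j\setminus U_0$. Since passages can be combined freely, all ears lie in one step $r$. If $m=0$, put $r=1$.

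Let $S_i=X_i\cup\dots\cup X_q$. A *tail* is an odd set $T$ with $S_i\subseteq T\subseteq S_{i-1}$ for some $i$. For every tail $T$ and ring $C$,
$$e_C(T)=\begin{cases}e_{C_0}(T)-1&\text{if $C$ has an ear that starts in }T,\\ e_{C_0}(T)&\text{otherwise.}\end{cases}\tag{7}$$

**Proposition 7.**

*(a) The ends of an edge of $G[U_0]$ lie in one set $X_{i-1}\cup X_i$. The same holds for the neighbors of a component of $G-U_0$.*

*(b) If a component of $G-U_0$ is adjacent to $x\in X_{i-1}\setminus X_i$ and to $x'\in X_i\setminus X_{i-1}$, then an ear of step $i$ starts at $x$.*

*(c) If step $i$ is double and none of its ears starts at $x\in X_{i-1}$, then $x$ is adjacent to both vertices of $X_i$.*

*(d) For an acyclic admissible flow, every critical subset of $U_0$ is a tail.*

*Proof.* Part (a) holds because no separator lies strictly between two such vertices.

Consider a double step from $\{x,y\}$ to $\{x',y'\}$. Each vertex of the first pair is joined to each vertex of the second by an edge or through a component of $G-U_0$. Indeed, if this failed for $x$ and $x'$, then $\{y,y'\}$ would extend the chain.

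Part (b) is immediate if the step is not double. In a double step it is immediate if $y$ and $y'$ are joined by an edge or through another component. In the remaining case, the given component is adjacent to $y'$, and $yx'$ is an edge of $C_0$. This gives an ear from $x$ to $y'$. Part (c) follows.

For (d), take the largest $i$ with $U\subseteq S_{i-1}$. Each of $X_i,\dots,X_{q-1}$ separates a vertex of $U\setminus S_i$ from $t$. By 2-connectivity, $S_i\subseteq U$. $\square$

A *bridge at $X_i$* is a component of $G-U_0$ with neighbor set $X_i$. By Proposition 7, every component that is not a bridge belongs to step $r$.

If step $r$ is double and no ear starts at some $x\in X_{r-1}$, call $x$ *closed* and put $R=S_r+x$. Otherwise put $R=S_r$. No ear starts in $R$. A tail that is not contained in $R$ either contains $X_{r-1}$, or equals $S_r+x$, where step $r$ is double and an ear starts at $x$.

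### 4.2. The formulation

Define weights by
$$w_m=1,\qquad w_i=(|U_{i+1}|-|U_i|)\sum_{j>i}w_j\quad(i<m).$$
They may be exponentially large, but they have polynomially many digits. Let $F^*$ be the following model, whose objective we call the *cost*:
$$\min\ \sum_{j=0}^m w_j\,e(U_j)\tag{8}$$
$$\text{s.t.: }\ \phi\text{ is an admissible integer flow},\tag{9}$$
$$e(T)\le h(|T|-1)\quad\text{for every tail }T\subseteq R.\tag{10}$$
By (6), all rings have the same cost. Every edge of a ring has positive cost. A valid flow is feasible for $F^*$ and satisfies
$$\sum_j w_j\,\sigma(U_j)\ge0,\tag{11}$$
which is an upper bound on its cost. We will show that this necessary condition is also sufficient.

**Proposition 8.** *Every acyclic admissible flow contains a directed ring. A vertex on no directed ring has $\mathrm{out}(v)\le\lambda\le h-1$.*

*Proof.* Since $b(s)>h$, (3) and Menger's theorem give a directed ring $C$. Split the vertices other than $s,t$ into arcs of capacity one, and leave the arcs of $H$ uncapacitated.

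Suppose that $v$ is on no directed ring and $\mathrm{out}(v)>\lambda$. Then $v$ is reachable from $s$. Let $Y$ be the set of nodes reachable from $v^+$ in the residual network of $C$. We have $v^-\notin Y$, since an augmentation would otherwise give a directed ring through $v$. Also $t\notin Y$, since from $t$ one reaches all of $C$ and then $v^-$.

No arc of $C$ enters $Y$, and only vertex arcs of $C$ leave it. Hence $s\in Y$, and exactly two arcs leave $Y$. A unit path leaves $Y$ if it starts at $s$ or visits $v$, and it leaves twice if it does both. Thus $b(s)+\mathrm{out}(v)\le2h$, a contradiction. $\square$

An *exchange* subtracts a directed ring $C$ from the flow and adds a ring $D$. It preserves admissibility if $\mathrm{out}(v)\le h-1$ for all $v\in V(D)\setminus V(C)$. It preserves the cost and, by (7), the left sides of (10).

An admissible exchange therefore takes an acyclic optimal solution of $F^*$ to another optimal solution. The new solution is also acyclic. Indeed, a new directed cycle would use an arc of $D$, and canceling it would lower the cost.

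**Proposition 9.** *No arc of an acyclic optimal solution of $F^*$ is opposite to an arc of a ring of $G$.*

*Proof.* Two rings never have opposite arcs. Otherwise, canceling the directed cycles in their sum would give two rings of smaller total cost.

Let $C$ be a longest directed ring of the solution, and let $D$ be any ring. By Proposition 8, exchanging $C$ for $D$ is admissible, so the result is acyclic. Hence neither $\phi-C$ nor $C$ has an arc opposite to an arc of $D$. $\square$

### 4.3. Solving $F^*$

**Proposition 10.** *The model $F^*$ can be solved in polynomial time.*

*Proof.* If $r=q$, the model is a minimum cost flow problem. Assume $r<q$. We replace the part of the graph after $X_r$ by a convex function of one variable.

*The part after $X_r$.* For $r\le i<q$, let $L_i$ be the component of $s$ in $G-X_i$. For $v\in X_i$, let $\alpha_i(v)$ be the net flow into $v$ from $L_i$. Let $\gamma_i(v)$ be $\alpha_i(v)$ plus the net flow into $v$ from the other vertex of $X_i$ and from the bridges at $X_i$. Write $\alpha_i,\gamma_i$ for the values at the vertex on a fixed rail of $C_0$. By Proposition 7, these numbers obey three rules.

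1. We have $\alpha_i(v),\gamma_i(v)\le\kappa(v)$. Their sums over $X_i$ are constants larger than $h$. So all these numbers are positive, and $\alpha_i,\gamma_i$ determine them.
2. If there is a bridge at $X_i$, any $\alpha_i$ and $\gamma_i$ can be realized without flow on an edge inside $X_i$. Otherwise, if $X_i$ is an edge, it carries $|\alpha_i-\gamma_i|$. In the remaining case, $\alpha_i=\gamma_i$.
3. Each $v\in X_i\setminus X_{i+1}$ sends $\gamma_i(v)+b(v)$ across step $i+1$. If this step is double, all four edges exist, and any $\alpha_{i+1}$ can be realized with the same total flow. If it is neither double nor last, then $\alpha_{i+1}-\gamma_i$ is a constant.

Let $f_i(\alpha)$ be the least $e(S_i)$ that these rules allow when $\alpha_i=\alpha$, the steps carry only forward flow, and no tail in $S_i$ is overfull. Every feasible solution of $F^*$ has $e(S_r)\ge f_r(\alpha_r)$.

Each $f_i$ is convex on an interval of integers, with at most three linear pieces of integer slope. We compute it by backward induction. Consider first the least flow on the edges of $S_i$ not inside $X_i$, as a function of $\gamma_i$.

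- If step $i+1$ is last, this function is constant.
- If the step is double, the function is constant on an interval. Here we choose a minimizer of $f_{i+1}$, and the tails $S_{i+1}+v$ bound $\gamma_i$.
- Otherwise the function is a shift of $f_{i+1}$ plus an affine function.

Restrict $\gamma_i$ by Rule 1. Rule 2 then replaces the function by its minimum, replaces it by its infimal convolution with $|\cdot|$, or leaves it unchanged. The convolution has slopes in $\{-1,0,1\}$. Finally, Rule 1 and the constraint for $S_i$, if it is odd, restrict $\alpha_i$ to an interval.

*The part before $X_r$.* Solve a minimum cost flow problem on the edges that meet $L_r$. Each $v\in X_r$ absorbs $\alpha_r(v)$, all inflows are bounded by $\kappa$, and the cost includes the convex term $(\sum_jw_j)f_r(\alpha_r)$.

If there is a closed vertex $x$, forbid flow from $X_r$ to $x$, as Proposition 9 permits. If $S_r+x$ is also a tail, bound the flow from $x$ to $X_r$ by $h|S_r|-\min f_r$, using one auxiliary node.

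Choose an integer optimum $\psi$ with fewest edges, which is acyclic. Its cost is at most the optimum of $F^*$. If there is no solution, $F^*$ is infeasible. Extend $\psi$ by numbers that attain $f_r(\alpha_r)$.

*Restoring admissibility.* The rules bound only net inflows. For $v\in S_r-t$, list the following amounts in order:

- the flow that enters $v$ from $L_i$, where $i\ge r$ is the first index with $v\in X_i$;
- if $i=r$, minus the flow that $v$ sends back to $L_r$;
- the differences $\gamma_j(v)-\alpha_j(v)$, for the successive $j\ge i$ with $v\in X_j$.

All partial sums are at most $\kappa(v)$. Suppose that a negative term is followed, apart from zeros, by a positive term that arises at $X_l=\{v,u\}$. The negative term sends a unit from $v$ to the other rail, and edges of that rail with positive flow lead from there to $u$. Remove one unit along this route. At $X_l$, shift one unit of net inflow from $v$ to $u$.

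The partial sums at $v$ stay below their previous maximum, and no other partial sum increases. Outside the bridges, flows only decrease. So the process ends, and then the positive terms at each $v$ sum to at most $\kappa(v)$.

Realize the amounts in the bridges at each $X_i$ by an acyclic flow in which each vertex of $X_i$ only sends or only receives. At most $k-b(L_i)\le\lambda$ units leave these bridges, so their vertices also satisfy (2).

Thus some admissible flow is at most the extended $\psi$ on every arc outside these bridges. Their edges have cost zero. A maximum flow computation finds such a flow, which we make acyclic.

It remains to check a tail $S_r+x$ with $x$ closed. If it is overfull, it is critical by Proposition 7(d). So $\psi$ uses both arcs from $x$ to $X_r=\{u,v\}$, and $f_r(\alpha_r)>\min f_r$. No flow of $\psi$ returns from $X_r$ to $L_r$, since a path $x,u,\dots,v$ could be shortened to $xv$. We can therefore shift one unit between $xu$ and $xv$ towards a minimizer of $f_r$. This is feasible and lowers the cost, a contradiction. $\square$

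## 5. From an optimal solution to a good flow

### 5.1. Regular flows

We need two preliminary facts.

**Proposition 11.** *Consider an acyclic admissible flow, a set $S$ that contains $t$, and a vertex $v\notin S$ reachable from $s$. Suppose that every directed $s$–$v$ path meets $S$. Then $\mathrm{out}(v)\le h+\sigma(S)$. If $S$ is a tight tail other than $U_0$, then also*
$$h-\mathrm{out}(v)\ge\sum_{u\in U_0-t}\max\{0,\mathrm{out}(u)-h\}.$$

*Proof.* Let $Y$ consist of the vertices $u\in S-s-t$ with $\mathrm{out}(u)>h$. They are reachable from $s$. Let $\mu$ count the unit paths that visit $v$ without meeting $S$ before. These paths, those that visit $s$, and those that start in $Y$ form three disjoint families. Hence $\mu+\mathrm{out}(s)+b(Y)\le2h$.

By Proposition 1(b) and (3), at most $\sigma(S)+b(Y)/2$ units leave $S$, plus $\mathrm{out}(s)-h$ if $s\in S$. Adding $\mu$ gives a bound on $\mathrm{out}(v)$, and the first inequality follows.

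For the second, define $Y$ with $U_0$ in place of $S$. A directed ring reaches each vertex of $U_0\setminus S$ without meeting $S$, so the three families are still disjoint. As $s\notin S$, we get $\mathrm{out}(v)\le b(Y)/2+\mu$. Therefore $h-\mathrm{out}(v)\ge\mathrm{out}(s)-h+b(Y)/2$. $\square$

**Proposition 12.** *Let $C$ be a longest ring of $J\subseteq G$. Let $Z$ be a component of $J-V(C)$ with at least two neighbors. Then $Z$ has exactly two neighbors, $p$ and $z$. They are inner vertices of different rails, and $z\in U_0$.*

*Moreover, the rail of $p$ has inner vertices $a,a'$, with $a=p=a'$ or $a<p<a'$, such that $\{a,z\}$ and $\{a',z\}$ are separators of $J$. No vertex strictly between $a$ and $a'$ is in $U_0$.*

*Proof.* The vertex sets of rings are nested, so no ring of $J$ leaves $V(C)$. Thus $Z$ cannot have two neighbors on one rail. Name the rails $A\ni p$ and $A'\ni z$ so that $A'$ has no ear. Then $z\in U_0$, and nothing skips $z$.

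Every $C$-path that skips a vertex is an edge. Let $a$ and $a'$ be the first and last ends of the edges that skip $p$. If there is no such edge, put $a=a'=p$. The vertices strictly between $a$ and $a'$ are skipped, so they are not in $U_0$.

Nothing skips $a$. An edge that skips both $a$ and $p$ would contradict the choice of $a$, and one that skips $a$ but not $p$ would give incomparable rings. Also $a\ne s$, since an edge from $s$ that skips $p$ gives a ring through $Z$.

Suppose that $\{a,z\}$ is not a separator. Then some $C$-path $Q$ that avoids $Z$ joins $A(s,a)$ to $A'(z,t)$, or joins $A'(s,z)$ to $A(a,t)$. Unless $Q$ ends in $A(a,p]$, it crosses a $p$–$z$ path through $Z$, and the two paths give a ring through $Z$. If $Q$ ends in $A(a,p]$, let one rail follow $A'$, $Q$, $A$ up to $p$, $Z$, and $A'$ again. Let the other follow $A$ and use the edge from $a$ that skips $p$. This ring also meets $Z$, a contradiction.

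The argument for $a'$ is symmetric. $\square$

For a flow, let $W$ be the vertex set of a longest ring of $H$. If $W\ne U_0$, let $K$ be the component of $H-U_0$ that contains $W\setminus U_0$. An acyclic admissible flow is *regular* if:

- every ring of $H$ is directed;
- no tail is overfull;
- if $W\neq U_0$, some tight tail $T^*$ contains all neighbors of $K$ in $H$.

The next result reduces all the odd-set constraints of a regular flow to those of the chain.

**Proposition 13.** *If a regular flow has a critical set $U$, then $U_0$ is tight and $U$ is the vertex set of a ring of $H$.*

*Proof.* By Propositions 8 and 11, $\mathrm{out}(v)\le h$ for all $v\notin U_0$. By Proposition 7(d), $U\not\subseteq U_0$.

Suppose first that $U\cap W\subseteq U_0$. Then $U$ meets a component $Z$ of $H-W$. Proposition 1(b) shows that $U\not\subseteq Z+t$, so $Z$ has two neighbors $p,z$ in $U\cap U_0$. By Proposition 12, they form a separator of $H$. Let $L$ be the component of $s$ in $H-p-z$, and put $\Pi=U\cap(Z\cup L)$.

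If $U$ meets $L$, then $g(\Pi)\ge2h$. Otherwise $g(\Pi)\ge h$, and more than $h$ units enter $\{p,z\}$ from outside $U$. Both cases contradict Proposition 1(e).

So $U$ contains a vertex $v\in W\setminus U_0$. If $T^*\ne U_0$, Propositions 11 and 1(b) give $\sigma(U)\ge0$. Hence $U_0$ is tight, and $U\supset U_0$ by Proposition 1(c).

Let $C$ be a longest ring of the 2-connected graph $J=H[U]$. Suppose that $J-V(C)$ has a component $Z$, and take $p,z,a,a'$ from Proposition 12. Let $\Pi$ be the set of vertices of $J$ that $\{a',z\}$ separates from $t$. It contains $s$ and $Z$. By Proposition 1(a) and (e), it has only one initial vertex. Hence it is connected, and $a<p<a'$.

The initial vertex is not in $Z$, since it would then reach $s$ through $p$, which is reachable from $s$. So every vertex of $Z$ is reachable from $p$. Let $w$ be the last vertex of $Z$ in a topological order. Then $z$ is the only out-neighbor of $w$ in $J$.

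Let $L$ now be the set of vertices of $J$ that $\{a,z\}$ separates from $t$. Let $M$ consist of the vertices outside $L+a$ that can reach $w$ in $J$, including $w$. By acyclicity and Proposition 12, $M\cap U_0=\emptyset$.

Put $Y=L\cup\{a\}\cup M$. No arc of $J$ enters $Y$, because $a$ reaches $w$, and an arc from $z$ into $L$ would close a directed cycle. Consider the arcs of $J$ that start in $Y$ and do not enter $z$. Each lies inside $L$, is incident to $a$, or starts in $M-w$. Their number is at most
$$h(|L|-1)+2h+h(|M|-1)=h(|Y|-1).$$
So $Y$ meets at most $h|Y|$ edges of $J$, and $Y+z$ meets at most $h(|Y|+1)$. One of these sets is even, which contradicts Proposition 1(d). Hence $U=V(C)$. $\square$

### 5.2. Removing the overfull sets

**Proposition 14.** *From an acyclic optimal solution of $F^*$ that satisfies (11), one can compute a regular valid flow in polynomial time.*

*Proof.* We make only admissible exchanges. So the flow stays acyclic and optimal, (11) remains true, and all rings of $H$ are directed by Proposition 9.

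*Phase 1.* Exchange rings that have an ear for $C_0$, until $H$ has no such ring.

*Phase 2.* Suppose that step $r$ is double, $X_{r-1}=\{x,y\}$, and the tail $T=S_r+x$ is overfull. Then $S_r+y$ is not overfull, by Proposition 1(c). While $T$ is overfull it is critical, so $x$ is adjacent in $H$ to both vertices of $X_r$. Fix a ring $D$ whose ear starts at $x$.

**Claim.** *In $H+D$, the component outside $U_0$ that contains the inner vertices of this ear is not adjacent to $y$.*

*Proof of the Claim.* Otherwise some component $Z$ of $H-U_0$ is adjacent to $y$ and meets the ear. Follow the flow from a common vertex until it reaches $U_0$. It cannot arrive in $X_r$, since $Z$ and an edge from $x$ would then give a ring of $H$ with an ear. So it arrives at $x$ or $y$. Walk back along this path until it first meets the ear, and then follow the ear. This is an ear of a ring of $G$, and its first arc is opposite to an arc of $H$. This contradicts Proposition 9. $\square$

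While $T$ is overfull, exchange a ring on $U_0$ for $D$. Such a ring exists. Indeed, all ears contain $U_1\setminus U_0$, so by the Claim the ear of any ring of $H$ starts at $x$ and can be replaced by an edge.

The exchange is admissible. An inner vertex of the ear that is reachable from $s$ has $\mathrm{out}(v)\le h-1$, by the Claim and Proposition 11. Any other inner vertex has $\mathrm{out}(v)\le\lambda$. By (7), the phase ends with $T$ tight and creates no overfull tail.

*Phase 3.* While some tail is overfull, exchange a ring on $U_0$ for $C_1$. If $m=0$, there is nothing to do, by (11). A critical tail $T$ now contains $X_{r-1}$. By 2-connectivity and Menger's theorem, $H[T]$ contains a passage of step $r$ without an ear, so the required ring exists. Admissibility follows from Proposition 11 as before.

Each exchange raises $\sigma$ by one on all tails that contain $X_{r-1}$, and lowers it on no tail. If this phase makes an exchange, it therefore ends with one of these tails tight.

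The flow is now regular. If $U_0$ is not tight, we are done by Proposition 13.

*Phase 4.* For $j=1,\dots,m-1$ in turn, we make $U_j$ tight, while keeping $U_0,\dots,U_{j-1}$ tight and the flow regular. We stop as soon as there is no overfull set.

By Proposition 13, we otherwise have a critical set $U_l$ with $l\ge j$, and a ring $C$ of $H$ on $U_l$.

- If $\sigma(U_j)<0$, then $l=j$, and we exchange $C$ for $C_{j+1}$. This is admissible by Proposition 11 with $S=U_j$.
- If $\sigma(U_j)>0$, then $l>j$, and we exchange $C$ for $C_j$. This is admissible because $U_j\subset U_l$.

By (6), $\sigma(U_j)$ moves one unit towards zero, and the earlier sets stay tight. By (7), a tail can become overfull only if step $r$ is double, the ear of $C$ starts at $x$, and $T=S_r+x$ is tight. We show that $C$ can be chosen to avoid this.

In that situation, write $X_{r-1}=\{x,y\}$ and $X_r=\{u,v\}$, where the ear ends at $u$. By Proposition 1(c), $s$ is the only initial vertex of $U_l\setminus T$. So the first inner vertex of the ear receives an arc from $y$.

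Also, $xv$ is an edge of $H$. Otherwise $\{x,u\}$ would meet at most $k-1$ edges of $H[T]$, and $T-x-u$ would be overfull. So $H$ has a ring on $U_l$ whose ear starts at $y$. The tail $S_r+y$ is not tight, by Proposition 1(c), since the ear enters $S_r$. We use this ring as $C$.

If we do not stop earlier, $U_0,\dots,U_{m-1}$ all become tight. Then (11) gives $\sigma(U_m)\ge0$, and the flow is valid by Proposition 13.

*Running time.* In each phase, and for each $j$ in Phase 4, the added ring is fixed. We perform all consecutive copies of an exchange at once. Such a batch ends when the goal is reached, when an arc outside the added ring disappears, or when a tail $S_r+x$ becomes tight and blocks the exchange. A vanished arc does not return, and such a tail stays tight, while the same ring is being added. So there are $O(|E|)$ batches for each added ring. $\square$

### 5.3. Coloring the flow

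**Proposition 15.** *From a regular valid flow, one can compute a good flow in polynomial time.*

*Proof.* We first simplify the flow in two ways. Neither adds a new arc or changes the flow inside $U_0$, so both preserve regularity.

Let $C$ be a longest ring of $H$, and let $P$ be the path that it induces on $W\setminus U_0$. An edge of $H$ that joins nonconsecutive vertices of $P$ is a *chord*. It shortens $C$ to a ring on some $U_i$.

Process the chords by increasing $i$. Exchange $C$ for the shorter ring until $U_i$ is tight or an arc disappears. By (6), this lowers only $\sigma(U_i)$ among the sets of the chain, and it does not affect the smaller sets. The flow therefore stays valid, by Proposition 13. Start again whenever an arc disappears. After polynomially many batches, the set $U_i$ of every chord is tight.

Next, consider a cycle of $H$ with at most one vertex in $W$. Push flow around it until an arc disappears. Choose the direction so that the inflow of its vertex in $W$, if any, does not increase. Each unit push is admissible by Proposition 8. The flow inside $W$ does not change, so Proposition 13 again gives validity. Repeat while such a cycle exists.

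By Proposition 12, each component of $H-W$ is now a tree attached by at most two edges of the underlying graph. At most one of these edges ends in $P$.

Let $\Lambda$ be the graph on $U_0$ in which each $X_{i-1}\cup X_i$ is a clique. It is built from cliques of size at most four, glued along edges, so it has no $K_{3,3}$ or $K_5-e$ minor. This remains true after adding pendant trees, and paths parallel to its edges. If $W=U_0$, Proposition 7(a) shows that $H$ lies in such a graph, and Theorem A completes the proof.

Otherwise $H-K$ lies in such a graph. List $T^*$ and the tight sets of the chords as $T_0\subset T_1\subset\dots\subset T_n$. By Proposition 2 and Theorem A, it suffices to show that the pieces
$$H[T_0],\quad H[T_1]/T_0,\quad\dots,\quad H[T_n]/T_{n-1},\quad H/T_n$$
have neither of the two minors.

The part of a piece outside $K$ is a minor of the enlarged $\Lambda$, because $T^*$ and $U_0$ are connected in $\Lambda$.

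The vertices of $K$ in a piece induce a forest. Indeed, a cycle in $K$ has all its vertices in $P$, so it contains a chord together with a vertex skipped by that chord. Some $T_i$ contains the ends of the chord but not this vertex.

Finally, the contracted vertex is the only neighbor of this forest in the piece, since $T^*$ contains all neighbors of $K$. A forest with one added vertex has no $K_4$ minor. So no block of the piece has a $K_{3,3}$ or $K_5-e$ minor. $\square$

*Proof of Theorem 2.* Section 3 covers all instances except those that satisfy (4) and have no free pair. For these, solve $F^*$ by Proposition 10. If the model is infeasible, or if its optimum violates (11), then no valid flow exists. Otherwise Propositions 14 and 15 give a good flow. $\square$

**Corollary 1.** *An optimal coloring of the flow returned by the algorithm can be computed in polynomial time, as a list of matchings with multiplicities.*

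*Proof.* After cancellation, each group of Section 3 is an acyclic flow of value at most six. Each piece of Proposition 15 excludes the planar minor $K_5-e$. All of them therefore have bounded treewidth. Such a multigraph can be colored in time polynomial in its number of edges, by the dynamic program that counts the colors present at each subset of a bag [Bodlaender, 1990].

For a piece, first write its multiplicity vector as a combination of at most $|E|+1$ matchings with total weight $k$ [Edmonds, 1965; Grötschel et al., 1981]. Use the integer parts of the weights as color multiplicities. At most $|E|$ colors remain. They suffice for the remaining edges by Theorem A, and the dynamic program finds the coloring.

Combining two colorings at a tight set or at a cut vertex is a transportation problem between their lists of matchings. A basic solution keeps the list no longer than the two lists together. $\square$

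## 6. Concluding remarks

We have shown that the FCP is polynomial on all undirected graphs. By (1), the integer program that minimizes the maximum flow degree becomes an exact formulation of the FCP once the odd-set inequalities are added.

The algorithm does not extend to directed networks with capacities, unless P = NP. Given a digraph with vertices $u$ and $v$, add a source $s$ of demand two, a sink $t$, arcs $(s,u)$ and $(v,t)$, and a new $s$–$t$ path of length two. With unit capacities, two colors suffice exactly when there is a simple directed $u$–$v$ path of even length. Deciding this is NP-complete [LaPaugh and Papadimitriou, 1984].

We have not tried to optimize the running time, and the enumeration in Proposition 4 has a large exponent. A practical version of the algorithm, and the case of undirected graphs with capacities, are natural next questions.
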